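\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\I}{\boldsymbol{I}}
\renewcommand{\P}{\boldsymbol{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lp}{\mathcal{L}_{\mathrm{pred}}}
\newcommand{\La}{\mathcal{L}_{\mathrm{align}}}

\begin{document}
\title{When does alignment lose modality-specific information? Short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When does alignment lose modality-specific information?}
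\institute{}
\maketitle

\begin{abstract}
Aligning the representations of two modalities is a common way of combining them, but it may erase what only one of them observes.
Thoreau, Levillain and Derksen stated a theorem to this effect in a linear model, with a five-step spectral proof.
In this paper, we replace that proof by elementary arguments on column spaces.
The statement itself needs a correction: as printed, it fails on a dataset of four samples.
First, we prove in four lines, from only one of the two original assumptions, that no representation is a best possible one for both prediction and alignment.
Then, we prove the entire printed conclusion, for all alignment weights and almost all targets, under a rank condition.
The rank condition is necessary, and the exceptional targets cannot be dispensed with.
\end{abstract}

\section{Introduction}

Two sensors pointed at the same scene, such as a radar and an optical imager, rarely measure the same things.
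Many multimodal methods nevertheless train their encoders to agree, and several works have examined what this agreement costs \cite{jiang,liang,dufumier}.
Thoreau, Levillain and Derksen \cite{tld} studied a linear encoder that must both predict its own targets and match the representation of a second modality.
Their main result, Theorem~2 of \cite{tld}, asserts that the trained encoder is optimal for neither task and loses information about its targets.
The proof uses closed-form solutions and compares the leading eigenspaces of four Gram matrices.
We ask \textit{whether this conclusion can be reached without solving the learning problem at all}.

It can, but not under the printed hypotheses, because the theorem is false as it stands.
What we prove is therefore a corrected statement. Our contributions are the following:
\begin{itemize}
\item We give a four-line proof of the incompatibility to which Steps 2 to 5 of the original proof are devoted, with fewer assumptions (Theorem~\ref{th:core}),
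\item We prove every clause of the original conclusion for almost all targets, under a rank condition without which it fails for all targets (Theorem~\ref{th:full}),
\item We give two datasets that satisfy the original hypotheses and violate the conclusion.
\end{itemize}

\noindent
Section~\ref{sec:setting} recalls the model and the original statement. Section~\ref{sec:loss} contains the theorems, and section~\ref{sec:examples} the counterexamples. Section~\ref{sec:related} credits earlier ideas, and section~\ref{sec:limits} says what is left open.

\section{Linear Representation Learning by Alignment}\label{sec:setting}

We use the model of \cite{tld}. Modality $i\in\{1,2\}$ has data $\X_i\in\RR^{N\times D_i}$ and targets $\Y_i\in\RR^{N\times C_i}$.
We write $\spn(\X)$ for the column space of $\X$. The orthogonal projector onto a subspace $S$ is $\P_S$, and the one onto $\spn(\X)$ is $\P_{\X}$.

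\begin{definition}[Informativeness \cite{tld}]
The informativeness of $\X$ about $\Y\in\RR^{N\times C}$ is
$\sigma(\X,\Y)=1-\frac{1}{NC}\min_{\W}\|\X\W-\Y\|_F^2$.
\end{definition}

\noindent
This number depends on $\X$ only through $\spn(\X)$, and cannot decrease when that space grows.
Put $\sigma_{ij}=\sigma(\X_i,\Y_j)$.
For a latent dimension $K$, let $\tilde{\Y}_{iK}\in\RR^{N\times K}$ hold the first $K$ principal components of $\Y_i$, padded with zero columns if $C_i<K$. Put $\tau_i=\sigma(\tilde{\Y}_{iK},\Y_i)$; this is called $\sigma_{iK}$ in \cite{tld}.

\begin{definition}[Multi-view non-redundancy \cite{tld}]
The modalities are non-redundant if $\sigma_{11}>\sigma_{21}$ and $\sigma_{22}>\sigma_{12}$.
\end{definition}

\noindent
\textbf{Framework}
Encoders $\V_i\in\RR^{D_i\times K}$ produce representations $\Z_i=\X_i\V_i$.
As in the proofs of \cite{tld}, $\V_2$ is fitted to $\Y_2$ and then held fixed; section~\ref{sec:ex2} covers the other reading.
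We take $\rank\Z_2=K$ and $d:=\rank\X_1\geq K$, as does \cite{tld}, whose solution formulas invert $\Z_i^T\Z_i$.
With optimal linear heads, the two losses of $\Z_1$ are
\[
\Lp(\Z_1)=\min_{\W}\|\Z_1\W-\Y_1\|_F^2,
\qquad
\La(\Z_1)=\min_{\Q}\|\Z_1\Q-\Z_2\|_F^2 ,
\]
and, for a weight $\lambda>0$, the learning problem is
\begin{equation}\label{eq:pb}
\min_{\V_1}\ \Lp(\X_1\V_1)+\lambda\,\La(\X_1\V_1).
\end{equation}
We write $\sigma_{11}^z=\sigma(\Z_1,\Y_1)=1-\Lp(\Z_1)/(NC_1)$.

\medskip\noindent
\textbf{The original statement}
The standing hypotheses of \cite{tld} are non-redundancy, full rank of $\X_i$, simplicity of the $K$ largest eigenvalues of $\X_i\X_i^T$, and a decay condition: each eigenvalue of $\Y_i\Y_i^T$ exceeds the sum of the later ones.
Theorem~2 of \cite{tld} further assumes
\[
\text{i) }\ \sigma_{22}\geq\tau_2,
\qquad\qquad
\text{ii) }\ \sigma_{21}<\tau_1,
\]
and concludes that
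\begin{equation}\label{eq:C}
\text{a solution of \eqref{eq:pb} minimizes neither $\Lp$ nor $\La$, and has $\sigma_{11}^z<\sigma_{11}$.}\tag{C}
\end{equation}
A loss can be minimized over all representations in $\RR^{N\times K}$, or only over those of the form $\X_1\V_1$, which we call minimizing over encoders. The two notions agree when $d=N$. The original proof moves from one to the other, and we keep them apart.

\section{When Alignment Forces an Information Loss}\label{sec:loss}

We first restate the problem in terms of subspaces (Theorem~\ref{th:sol}). We then show that the two tasks are incompatible (Theorem~\ref{th:core}), and determine when \eqref{eq:C} holds (Theorem~\ref{th:full}).

Let $E=\spn(\X_1)$. Orthogonal complements and eigenspaces are taken inside $E$, on which we consider the positive semidefinite operators
\[
\A=\P_E\Y_1\Y_1^T\P_E,\qquad \B=\P_E\Z_2\Z_2^T\P_E .
\]
Put $r=\rank\B=\rank(\X_1^T\Z_2)$, so that $r\leq K$.
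For a symmetric operator $\M$ on $E$, call a subspace \textit{$\M$-optimal} if it maximizes $\Tr(\P_S\M)$ among the $K$-dimensional subspaces $S\subseteq E$. The following facts are classical \cite{fan,izenman}.

\begin{theorem}[Solutions as subspaces]\label{th:sol}
If $\Z_1=\X_1\V_1$ and $S=\spn(\Z_1)$, then
\begin{equation}\label{eq:trace}
\Lp(\Z_1)=\|\Y_1\|_F^2-\Tr(\P_S\A),\quad
\La(\Z_1)=\|\Z_2\|_F^2-\Tr(\P_S\B).
\end{equation}
Moreover, every $\M$-optimal subspace $S$ is invariant under $\M$, and
\begin{equation}\label{eq:swap}
v^T\M v\geq w^T\M w\quad\text{for all unit vectors } v\in S,\ w\in S^\perp .
\end{equation}
\end{theorem}

\begin{proof}
Use Pythagoras' theorem and rotate one basis vector; see Appendix~\ref{app:sol}.
\end{proof}

\begin{theorem}[Incompatibility of the two tasks]\label{th:core}
Every minimizer $\Z_1$ of $\La$ over $\RR^{N\times K}$ has $\sigma_{11}^z\leq\sigma_{21}$.
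Under assumption ii), it does not minimize $\Lp$ over $\RR^{N\times K}$.
Under non-redundancy, it has $\sigma_{11}^z<\sigma_{11}$.
\end{theorem}

\noindent
The reason is that a perfectly aligned representation is a linear function of the other modality, and so cannot know more than that modality does.

\begin{proof}
Since $\La(\Z_2)=0$, a minimizer satisfies $\Z_1\Q=\Z_2$ for some $\Q\in\RR^{K\times K}$.
As $\Z_2$ has rank $K$, $\Q$ is invertible. Thus $\Z_1=\X_2\V_2\Q^{-1}$, and $\sigma_{11}^z\leq\sigma_{21}$.
Under ii), we get $\sigma_{11}^z<\tau_1$, that is, $\Lp(\Z_1)>\Lp(\tilde{\Y}_{1K})$.
Under non-redundancy, we get $\sigma_{11}^z<\sigma_{11}$. \qed
\end{proof}

\noindent
This replaces Steps 2 to 5 of \cite{tld}. Their purpose is to rule out a common top-$K$ eigenspace of $\Y_1\Y_1^T$ and $\Z_2\Z_2^T$, and a basis of such a space would minimize both losses over $\RR^{N\times K}$.
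We did not use assumption i), the spectral hypotheses, the optimality of $\V_2$, or Theorem~\ref{th:sol}.

\begin{remark}[Approximate alignment]
Normalize $\|\Y_1\|_F^2=NC_1$ and $\Z_2^T\Z_2=\I$. Then every $\Z_1\in\RR^{N\times K}$ satisfies
\[
\sqrt{\sigma_{11}^z}\leq\sqrt{\sigma_{21}}+\sqrt{\La(\Z_1)} .
\]
Indeed, put $\P_i=\P_{\Z_i}$. Then $\|\P_1(\I-\P_2)\|_F^2\leq K-\Tr(\P_1\P_2)=\La(\Z_1)$. Now take norms in $\P_1\Y_1=\P_1\P_2\Y_1+\P_1(\I-\P_2)\Y_1$, use $\|\P_1\P_2\Y_1\|_F\leq\|\P_{\X_2}\Y_1\|_F$, and divide by $\|\Y_1\|_F$.
\end{remark}

\begin{theorem}[Information loss by alignment, corrected]\label{th:full}
Fix $\X_1$, $\Z_2$ and $C_1$, let minima be taken over encoders, and consider the condition
\begin{equation}\label{eq:R}
r\geq1\quad\text{and}\quad K<\min(d,\ r+C_1).\tag{R}
\end{equation}
If \eqref{eq:R} holds, then for Lebesgue-almost every $\Y_1$, conclusion \eqref{eq:C} holds for every $\lambda>0$ and every solution.
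If \eqref{eq:R} fails, then \eqref{eq:C} fails for every $\Y_1$, every $\lambda>0$ and every solution.
\end{theorem}

\noindent
Condition \eqref{eq:R} says that modality 1 sees some of $\Z_2$, and that the latent space is too small to serve both tasks.
When $\X_1^T\Z_2$ has rank $K$, it just says $K<d$.
Assumptions i) and ii) are not needed.
The first assertion also gives \eqref{eq:C} for minima over $\RR^{N\times K}$, since these are no larger than minima over encoders.

\begin{proof}
Assume \eqref{eq:R}. Almost every $\Y_1$ is in general position, in the following sense (Appendix~\ref{app:generic}):
\begin{itemize}
\item[(a)] $\A\neq0$, its nonzero eigenvalues are simple, and their unit eigenvectors $u_1,\dots,u_m$ satisfy $u_1^T\B u_k\neq0$ for $1\leq k\leq m$;
\item[(b)] on each eigenspace of $\B$, the map $v\mapsto\Y_1^Tv\in\RR^{C_1}$ is injective or onto.
\end{itemize}
Fix such a $\Y_1$ and any $\lambda>0$, and put $\M=\A+\lambda\B$.
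Suppose that a solution minimizes one of the two losses.
If necessary, enlarge $\spn(\Z_1)$ to a $K$-dimensional subspace $S\subseteq E$; this increases neither loss.
By \eqref{eq:trace}, $S$ is $\M$-optimal, and it is also $\A$-optimal or $\B$-optimal.

\smallskip\noindent
\textbf{Step 1} \textit{Both operators preserve $S$.}
By Theorem~\ref{th:sol}, $S$ is invariant under $\A+\lambda\B$ and under one of $\A$ and $\B$, hence under both. By symmetry of the operators, so is $S^\perp$.

\smallskip\noindent
\textbf{Step 2} \textit{$\Y_1^T$ vanishes on $S^\perp$.}
Each $u_k$ has a simple eigenvalue, so it lies in $S$ or in $S^\perp$. Since $u_1^T\B u_k\neq0$, they all lie in the same one.
Suppose it is $S^\perp$. Then $\Tr(\P_S\A)=0$, so $S$ is not $\A$-optimal and must be $\B$-optimal. As $r\leq K$, it contains $\spn(\B)$, which gives $u_1^T\B u_1=0$ and contradicts (a).
Hence $S$ contains all the $u_k$, and these span the columns of $\P_E\Y_1$.

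\smallskip\noindent
\textbf{Step 3} \textit{A contradiction.}
As $K<d$, we have $S^\perp\neq0$. Let $b$ be the largest eigenvalue of $\B$ on $S^\perp$, with unit eigenvector $w\in S^\perp$. Let $F$ be the $b$-eigenspace of $\B$ in $E$, so that $F=(F\cap S)\oplus(F\cap S^\perp)$.
Since $\Y_1^Tw=0$, property (b) shows that $\Y_1^T$ maps $F$ onto $\RR^{C_1}$. By Step 2, it maps $F\cap S$ onto $\RR^{C_1}$.

If $b=0$, then $S$ contains the orthogonal subspaces $\spn(\B)$ and $F\cap S$. Thus $K\geq r+C_1$, contrary to \eqref{eq:R}.

If $b>0$, then $\B$ has rank at most $r-1<K$ on $S$, so $\B x=0$ for some nonzero $x\in S$.
Choose $f\in F\cap S$ with $\Y_1^Tf=\Y_1^Tx$, and put $v=x-f\in S$. Then $\A v=\A w=0$ and $x\perp f$, so
\[
v^T\M v=\lambda b\,\|f\|^2<\lambda b\,\|v\|^2=(w^T\M w)\,\|v\|^2,
\]
contrary to \eqref{eq:swap}.

\smallskip
So a solution minimizes neither loss. In particular some encoder is strictly more informative about $\Y_1$. No encoder is more informative than $\X_1$, and therefore $\sigma_{11}^z<\sigma_{11}$.

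Finally, suppose that \eqref{eq:R} fails. If $r=0$, then $\La$ is constant over encoders, so every solution minimizes it.
If $K\geq\min(d,r+C_1)$, then some $K$-dimensional subspace of $E$ contains $\spn(\A)$ and $\spn(\B)$. By \eqref{eq:trace} it minimizes both losses, and then so does every solution. \qed
\end{proof}

\section{Two counterexamples to the printed statement}\label{sec:examples}

In both examples $N=4$ and $K=1$, and $e_1,\dots,e_4$ is an orthonormal basis of $\RR^4$ with $e_4=\frac12(1,1,1,1)^T$.
Each $\X_i$ has two orthogonal columns of different lengths, so it has full rank and $\X_i\X_i^T$ has a simple top eigenvalue.

\subsection{Alignment at no cost}\label{sec:ex1}

Take
\[
\X_1=[\,2e_1,\ e_3\,],\quad \X_2=[\,e_1+e_2,\ e_3\,],\quad \Y_1=2e_1,\quad \Y_2=\sqrt2\,(e_1+e_2).
\]
The targets are centered with unit variance. Each $\Y_i\Y_i^T$ has one nonzero eigenvalue, for which the decay condition is trivial. We have
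\[
\sigma_{11}=\sigma_{22}=\tau_1=\tau_2=1,\qquad \sigma_{12}=\sigma_{21}=\tfrac12 ,
\]
so non-redundancy, i) and ii) hold.
The fitted $\Z_2$ is a nonzero multiple of $e_1+e_2$. Hence $\A$ and $\B$ are both positive multiples of $e_1e_1^T$.
By \eqref{eq:trace}, for every $\lambda>0$, every solution has $\spn(\Z_1)=\RR e_1$.
It minimizes both losses over encoders, with $\Lp=0$ and $\sigma_{11}^z=\sigma_{11}$.
Thus \eqref{eq:C} fails for either notion of minimum. Since \eqref{eq:R} holds here, the word ``almost'' cannot be removed from Theorem~\ref{th:full}.

The example also locates an error in \cite{tld}. Step 1 there treats eigenvectors of $\A+\lambda\B$ as eigenvectors of $\Y_1\Y_1^T+\lambda\Z_2\Z_2^T$, which drops the projector $\P_E$.
Separately, a contradiction drawn from ``both losses are minimized'' yields ``not both'', whereas \eqref{eq:C} says ``neither''.

\subsection{Other readings of the hypotheses}\label{sec:ex2}

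One could require the decay condition of all $N$ eigenvalues, or optimize $\V_2$ jointly with $\V_1$ among the minimizers of its own prediction loss. Neither change rescues the statement. Take
\begin{align*}
\X_1&=[\,2e_1,\ e_2\,], & \Y_1&=\tfrac45\,[\,3(e_1+e_4),\ 2e_2,\ e_1-e_4,\ e_3\,],\\
\X_2&=[\,2e_1,\ e_3\,], & \Y_2&=\tfrac45\,[\,\sqrt{18}\,e_1,\ 2e_3,\ \sqrt2\,e_2,\ e_4\,].
\end{align*}
The columns of each $\Y_i$ are orthogonal, and the eigenvalues $\frac{16}{25}(18,4,2,1)$ of $\Y_i\Y_i^T$ all satisfy the decay condition. Moreover
\[
(\sigma_{11},\sigma_{21},\sigma_{22},\sigma_{12},\tau_1,\tau_2)=\tfrac1{25}\,(14,11,22,20,18,18),
\]
so non-redundancy, i) and ii) hold.
In the basis $(e_1,e_2)$, $\A$ is proportional to $\mathrm{diag}(10,4)$. In the basis $(e_1,e_3)$, its analogue for modality 2 is proportional to $\mathrm{diag}(18,4)$.
Therefore $\Z_1=\Z_2=e_1$ minimizes both prediction losses over encoders and has zero alignment loss. Every solution must do the same, whatever $\lambda>0$.

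\section{Related work}\label{sec:related}

The model, the notion of informativeness and conclusion \eqref{eq:C} are due to Thoreau, Levillain and Derksen \cite{tld}.
Their closed-form solutions adapt those of Balestriero and LeCun \cite{bl}, who compare prediction with reconstruction and also give a criterion in terms of top-$K$ eigenspaces. Our proofs need neither the closed forms nor that criterion.

The idea behind Theorem~\ref{th:core} is known in information theory. Jiang et al.\ \cite[Theorem~3.1]{jiang} use the data-processing inequality to show that identical features of two modalities are no more informative than the weaker modality. Theorem~\ref{th:core} is a least-squares counterpart of their argument.
Liang et al.\ \cite{liang} and Dufumier et al.\ \cite{dufumier} study how contrastive methods miss information that is not shared.

Theorem~\ref{th:sol} belongs to reduced-rank regression \cite{izenman} and to Ky Fan's maximum principle \cite{fan}.
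Hu et al.\ \cite{hu} use the same projector formulation in linear multi-task learning. They also note that a wide enough shared layer removes any conflict between tasks, which is the observation that ends our proof of Theorem~\ref{th:full}.
More recently, Kamai et al.\ \cite{kamai} determined when linear alignment and cross-modal prediction recover a shared signal in a spiked model. In contrast, Theorem~\ref{th:full} concerns the supervised trade-off \eqref{eq:pb} on a fixed dataset.

\section{Limitations and perspectives}\label{sec:limits}

We have derived information loss by alignment from two observations: a perfectly aligned representation is a function of the other modality, and a subspace that is optimal for a sum and for one of its two terms is invariant under both.
We have not proved Theorem~2 of \cite{tld} as printed, and section~\ref{sec:examples} shows that this cannot be done.
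Our replacement has limits of its own.
First, properties (a) and (b) can be checked on a given dataset, but they are only sufficient, and we do not describe the exceptional targets exactly.
Second, Theorem~\ref{th:full} gives no lower bound on $\sigma_{11}-\sigma_{11}^z$, and the remark after Theorem~\ref{th:core} gives one only when the alignment loss is small.
Finally, all our statements concern training error with linear heads. Contrastive losses and generalization remain to be treated.

\appendix

\section{Appendix}

\subsection{Proof of Theorem \ref{th:sol}}\label{app:sol}

The best approximation of $\Y_1$ with columns in $S$ is $\P_S\Y_1$, so $\Lp(\Z_1)=\|\Y_1\|_F^2-\|\P_S\Y_1\|_F^2$.
Since $\P_S=\P_S\P_E$, the last term equals $\Tr(\P_S\A)$. The same argument applies to $\Z_2$, and this proves \eqref{eq:trace}.

Let $S$ be $\M$-optimal, and let $v\in S$ and $w\in S^\perp$ be unit vectors.
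Complete $v$ to an orthonormal basis of $S$, and replace $v$ by $(v+tw)/\sqrt{1+t^2}$. The trace changes by
\[
\frac{2t\,v^T\M w+t^2\,(w^T\M w-v^T\M v)}{1+t^2},
\]
which must be nonpositive for every real $t$.
Hence $v^T\M w=0$, which gives $\M S\subseteq S$, and $w^T\M w\leq v^T\M v$. \qed

\subsection{General position in Theorem \ref{th:full}}\label{app:generic}

Give $\Y_1$ independent standard Gaussian entries; this law has the same null sets as Lebesgue measure.
In an orthonormal eigenbasis of $\B$, the matrix $\P_E\Y_1$ is a $d\times C_1$ standard Gaussian matrix.
Property (b) says that finitely many blocks of its rows have full rank, which holds almost surely.

The singular values of this matrix are almost surely nonzero and distinct. Indeed, the determinant and the discriminant of its smaller Gram matrix are polynomials in its entries, and they do not vanish at the rectangular diagonal matrix with entries $1,2,\dots,\min(d,C_1)$.

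Give the $u_k$ independent random signs. By orthogonal invariance, $u_1$ is uniform on the unit sphere of $E$ and, given $u_1$, each $u_k$ with $k\geq2$ is uniform on the unit sphere of $u_1^\perp$.
By \eqref{eq:R}, $1\leq r\leq K<d$, so $\B$ is not a multiple of the identity on $E$. Thus $u_1$ is almost surely not an eigenvector of $\B$.
In that case $\B u_1\neq0$, so $u_1^T\B u_1>0$. Also $\B u_1$ has a nonzero component in $u_1^\perp$, to which each $u_k$ with $k\geq2$ is almost surely not orthogonal. This proves (a).
Neither property involves $\lambda$. \qed

\end{document}
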